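\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Signal-Dependent Error Exponent of Orthogonal Matching Pursuit for Exact Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal matching pursuit (OMP) reconstructs a $K$-sparse signal $x\in\RR^n$ from $m$ measurements $y=Ax$. For Gaussian $A$, Wen, Zhang and Yu bounded the probability $P_e$ that $K$ iterations fail, in terms of the $\ell_1/\ell_2$ ratios of $x$. This paper replaces their one-sided bound with matching upper and lower bounds on $\ln P_e$. We give an explicit function $\cE$ of $m$, $n$ and the magnitudes of $x$, and prove that
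$-\ln P_e=\cE+O\big((\cE+\ln n)^{4/5}\big)$
whenever $\cE>0$ and $K\le n-\sqrt n$. The implied constant is absolute, and nothing is assumed about the nonzero entries. For flat signals and fixed $n$, the exact decay rate of $P_e$ per measurement is $\frac12\ln(1+1/K)$, where the earlier bound gives $\frac12(1+\sqrt K)^{-2}$. For large $K$, the rate rises from $0.067$ to the exact value $0.235$ for entries $2^{-i}$, and from $0.53/K$ to the exact value $2.34/K$ for Gaussian entries. We also prove that $P_e\le 6K(n-K)(1+1/K)^{-m/2}$ for every signal, and we bound from both sides the number of measurements needed for a target recovery probability.
\end{abstract}

\section{Introduction}

A basic task in compressed sensing is to recover a signal $x\in\RR^n$ with $K$ nonzero entries from
\[
y=Ax,
\]
where $A\in\RR^{m\times n}$ has i.i.d.\ $\mathcal N(0,1/m)$ entries. Orthogonal matching pursuit (OMP) \cite{PRK} is the standard greedy method for this task. It starts from the residual $y$. Each iteration selects the column of $A$ whose inner product with the residual is largest in absolute value, fits $y$ by least squares on all selected columns, and updates the residual. Let $P_e$ be the probability that the estimate after $K$ iterations differs from $x$.

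How small is $P_e$? Tropp and Gilbert \cite{TG} gave an upper bound which shows that about $4K\ln n$ measurements suffice. Fletcher and Rangan \cite{FR} reduced this to $2K\ln(n-K)$ asymptotically, and asked for an analysis that accounts for the dynamic range of $x$. Wen, Zhang and Yu \cite{WZY} gave such an analysis. They assume that
\begin{equation}\label{e:phi}
\|x_T\|_1^2\le\phi(|T|)\|x_T\|_2^2\quad\text{for all nonempty }T\subseteq\operatorname{supp}(x),
\end{equation}
with $\phi$ nondecreasing and $0<\phi(j)\le j$. Their main theorem states that
\begin{equation}\label{e:WZY}
1-P_e\ge(1-e^{-s^2m/2})\prod_{j=1}^K\left(1-\frac{e^{-\eta^2m/(2\phi(j))}}{\eta\sqrt{\pi m/(2\phi(j))}}\right)^{n-K}
\end{equation}
whenever $s>0$ and $\eta=1-\sqrt{K/m}-s\ge\sqrt{2\phi(K)/(\pi m)}$. They apply it to general signals, to signals with Gaussian nonzero entries, and to $\alpha$-strongly-decaying signals, whose sorted magnitudes satisfy $|x_i|\ge\alpha|x_{i+1}|$ with $\alpha>1$ \cite{DW}. They also report a large gap between \eqref{e:WZY} and their simulations.

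This paper finds the true exponential order of $P_e$. Its contributions are the following.
\begin{enumerate}
\item We determine $\ln P_e$ up to an explicit error term, uniformly in $m$, $n$, $K$ and $x$ (Theorem~\ref{t:main}). The formula depends on $x$ through the energy lost when its entries are clipped.
\item We evaluate the formula for the three classes of signals in \cite{WZY} (Corollaries~\ref{c:flat}--\ref{c:gauss}).
\item We give a bound with no unspecified constant under the hypothesis \eqref{e:phi} (Theorem~\ref{t:explicit}). Its exponential rate for general signals is optimal.
\item We bound from both sides the number of measurements needed for $P_e\le\zeta$, however small $\zeta$ is (Theorem~\ref{t:meas}).
\end{enumerate}

Other related work gives sufficient conditions for recovery, either for more general random designs \cite{Jos} or for decaying signals and incoherent dictionaries \cite{HDS,Sch}. The ratio of a squared entry to the energy of the smaller entries, which appears below, also governs the sequential detector of \cite{FRG}, which knows the ranking of the entries in advance. We know of no earlier determination of the error exponent of OMP.

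Our proof borrows several ideas. The comparison with a run of OMP restricted to the support is from \cite{TG}. The Brownian description of the columns \emph{outside} the support is from \cite{FR}. We extend it to the columns inside the support by adaptive Gaussian conditioning, a technique used in \cite{Bol,BM}. The parameter $\gamma$ below plays the role of Gallager's parameter in the random coding exponent \cite{Gal}.

Section~\ref{s:main} states the results and Section~\ref{s:proof} proves them. Section~\ref{s:num} compares the exponents numerically, and Section~\ref{s:con} concludes. The lemmas are proved in the appendices.

\emph{Notation:} Throughout, $1\le K<n$, $m\ge K$ and $N=n-K$. After permuting columns and changing their signs, we may assume that the support is $\Omega=\{1,\dots,K\}$ and that $x_1\ge\dots\ge x_K>0$. The columns of $A$ are $a_1,\dots,a_n$. Subscripts $A_T$ and $x_T$ denote restriction to $T$, and $P_T$ is the orthogonal projector onto the range of $A_T$, with $P_\emptyset=0$. We write $\|\cdot\|$ for the Euclidean norm, $\bar x_T=x_T/\|x_T\|$ and $s_+=\max(s,0)$. We set
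\[
J_k=\{k,\dots,K\},\qquad W_k=\|x_{J_k}\|^2,\qquad W_{K+1}=0,\qquad d_k=m-k+1 .
\]
The constants $c,C>0$ and those in $O(\cdot)$ are absolute.

\section{Main Results}\label{s:main}

\subsection{Probability of exact recovery}

For nonempty $T\subseteq\Omega$ and $\gamma\ge0$, define
\begin{equation}\label{e:D}
D_T(\gamma)=\frac1{\|x_T\|^2}\min_{\lambda\ge0}\Big\{\gamma\lambda^2+\sum_{i\in T}(x_i-\lambda)_+^2\Big\},\qquad
F_T(\gamma)=-\frac12\ln\big(1-D_T(\gamma)\big).
\end{equation}
Write $F_k=F_{J_k}$, and let
\begin{equation}\label{e:E}
\cE=\min_{1\le k\le K}\ \max_{0\le\gamma\le1}\big\{d_kF_k(\gamma)-\gamma\ln N\big\},\qquad
L=\min_{1\le k\le K}\frac{d_kx_k^2}{W_k}.
\end{equation}

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that, for all $m,n,K$ and $x$ with $L\ge\ln n$,
\begin{equation}\label{e:main}
\exp\big(-\cE-CL^{4/5}\big)\le P_e\le\exp\big(-\cE+CL^{4/5}\big).
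\end{equation}
Moreover, with no condition on $L$,
\begin{equation}\label{e:EL}
L/64-\ln N\le\cE\le(L/2-\ln N)_+ .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Section~\ref{ss:main}.\end{IEEEproof}

\begin{remark}\label{r:main}
\begin{enumerate}
\item If $K\le n-\sqrt n$ and $\cE>0$, then \eqref{e:EL} gives $L>2\ln N\ge\ln n$. For such $K$, the theorem therefore covers the whole range in which the exponent is positive. Its error term is $O((\cE+\ln n)^{4/5})$, so $-\ln P_e\sim\cE$ as soon as $\cE/(\ln n)^{4/5}\to\infty$.
\item Fix $x_\Omega$, and let $m\to\infty$ with $m^{-1}\ln n\to R\le\min_kx_k^2/(2W_k)$. Then
\[
-\frac1m\ln P_e\to\min_k\max_{0\le\gamma\le1}\{F_k(\gamma)-\gamma R\}.
\]
For fixed $n$ the limit is $\min_kF_k(1)$, which is at least $\frac12\ln(1+1/\phi(K))$ by \eqref{e:Fphi} below. The rate given by \eqref{e:WZY} is
\[
\max_s\min\Big\{\frac{s^2}2,\frac{(1-s)^2}{2\phi(K)}\Big\}=\frac1{2(1+\sqrt{\phi(K)})^{2}},
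\]
where $s$ ranges over $(0,1)$. This is strictly smaller for every signal.
\end{enumerate}
\end{remark}

We now evaluate $\cE$ for three classes of signals. The proofs are in Section~\ref{ss:cor}. First, flat signals, whose nonzero entries have equal magnitudes, are the worst case.

\begin{corollary}\label{c:flat}
Let $m>K$. Every signal satisfies $\cE\ge\cE_{\rm flat}$, where
\[
\cE_{\rm flat}=\begin{cases}
0,& m\le2K\ln N,\\
\frac m2\ln\frac{m}{2K\ln N}-\frac m2+K\ln N,&2K\ln N<m<2(K+1)\ln N,\\
\frac m2\ln(1+\frac1K)-\ln N,& m\ge2(K+1)\ln N.
\end{cases}
\]
If $x$ is flat and $m\ge K\ln n$, then $-\ln P_e=\cE_{\rm flat}+O((m/K)^{4/5})$.
\end{corollary}

Next, let $F^{(\alpha)}$ be given by \eqref{e:D} for the infinite sequence $(1,\alpha^{-1},\alpha^{-2},\dots)$. If $\alpha\ge2$ and $\gamma\le1$, the minimum is at $\lambda=1/(1+\gamma)$, and $F^{(\alpha)}(\gamma)=\frac12\ln\frac{1+\gamma}{1+\gamma\alpha^{-2}}$.

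\begin{corollary}\label{c:decay}
Let $(1-\alpha^{-2})(m-K)\ge\ln n$, and put $\cE_\alpha=\max_{0\le\gamma\le1}\{(m-K)F^{(\alpha)}(\gamma)-\gamma\ln N\}$. Every $\alpha$-strongly-decaying signal satisfies
\[
-\ln P_e\ge\cE_\alpha-O((m-K)^{4/5}).
\]
If $x_i=\alpha^{-i}$ on $\Omega$, $\alpha$ is fixed and $K\to\infty$, then $-\ln P_e=\cE_\alpha+o(m-K)$.
\end{corollary}

Finally, for $g\sim\mathcal N(0,1)$, let $c_G=\max_{s>0}s^{-2}\EE[g^2\mathbf 1\{|g|\le s\}]\approx0.214$.

\begin{corollary}\label{c:gauss}
Let the nonzero entries of $x$ be i.i.d.\ $\mathcal N(0,\sigma^2)$, and let $P_e$ be the failure probability given $x$. If $K\to\infty$ and $m\ge\frac14K\ln n$, then, in probability over $x$,
\[
-\ln P_e=\Big(\frac m{2c_GK}-\ln N\Big)_++o(m/K).
\]
\end{corollary}

We have not optimized the constant in Theorem~\ref{t:main}. For moderate dimensions one can use the following bound instead.

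\begin{theorem}\label{t:explicit}
If $x$ satisfies \eqref{e:phi}, then
\begin{equation}\label{e:explicit}
P_e\le\sum_{j=1}^K\inf_{\gamma>0}\left[\binom KjN^\gamma\Big(1+\frac\gamma{\phi(j)}\Big)^{-(m-K+j)/2}\right]^{\min(1,1/\gamma)}
\le6KN\Big(1+\frac1K\Big)^{-m/2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Section~\ref{ss:other}.\end{IEEEproof}

The last bound holds for every signal, since $\phi(j)=j$ is always allowed. By Corollary~\ref{c:flat}, the base $1+1/K$ cannot be increased.

\subsection{Necessary number of measurements}

Let $m_*(\zeta)$ be the least integer $m_0\ge K$ such that $P_e\le\zeta$ for all $m\ge m_0$. For $s>0$, put
\[
\mu(s)=\max_{1\le k\le K}\Big\{k-1+\min_{0<\gamma\le1}\frac{s+\gamma\ln N}{F_k(\gamma)}\Big\}.
\]

\begin{theorem}\label{t:meas}
There is an absolute constant $C_1$ with the following property. Let $K\le n-\sqrt n$, $0<\zeta<1$ and $\Delta=C_1(\ln(n/\zeta))^{4/5}$. Then every signal satisfies
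\[
m_*(\zeta)\le\big\lceil\mu(\ln(1/\zeta)+\Delta)\big\rceil .
\]
If $\ln(1/\zeta)>\Delta$, then also $m_*(\zeta)>\mu(\ln(1/\zeta)-\Delta)$.
\end{theorem}
\begin{IEEEproof}See Section~\ref{ss:other}.\end{IEEEproof}

\begin{remark}
For $\alpha$-strongly-decaying signals we show below that $F_k\ge F^{(\alpha)}$. Taking $\gamma=1$ shows that $K+(1+o(1))\ln(n/\zeta)/F^{(\alpha)}(1)$ measurements suffice as $n/\zeta\to\infty$. For $\alpha=2$ this is about $K+4.26\ln(n/\zeta)$, whereas \cite{WZY} requires $(\sqrt K+\sqrt{48\ln(n/\zeta)})^2$. For arbitrary signals, Theorem~\ref{t:explicit} and $\ln(1+1/K)\ge2/(2K+1)$ show that $m\ge(2K+1)\ln(6KN/\zeta)$ always suffices.
\end{remark}

\section{Proofs}\label{s:proof}

OMP is unchanged when $A$ is rescaled, so from now on the entries of $A$ are $\mathcal N(0,1)$. Ties are broken in favor of the smallest index. We use two standard bounds for a chi variable $\chi$ with $d$ degrees of freedom:
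\begin{equation}\label{e:chi}
\PP(\chi>\sqrt d+s)\le e^{-s^2/2}\quad(s\ge0),\qquad \PP(\chi<\sqrt d/s)\le(e/s^2)^{d/2}\quad(s\ge1).
\end{equation}

\subsection{Useful lemmas}\label{ss:lemmas}

Let $T\subseteq\Omega$ be nonempty. We think of it as the set of indices not yet selected. Put
\[
r_T=(I-P_{\Omega\setminus T})y,\quad u_T=\frac{r_T}{\|r_T\|},\quad \xi_T=A_T^\top u_T,\quad z_T=\|\xi_T\|_\infty,\quad
\chi_T=\frac{\|r_T\|}{\|x_T\|}=\ip{\xi_T}{\bar x_T},
\]
and $d_T=m-K+|T|$. Note that $d_{J_k}=d_k$ and $|T|\le d_T$.

The \emph{oracle run} starts from $T_0=\Omega$. At time $t=0,\dots,K-1$ it selects the index $s_t\in T_t$ that maximizes $|\ip{a_j}{r_{T_t}}|$, and sets $T_{t+1}=T_t\setminus\{s_t\}$. We write $r_t,u_t,z_t$ for the quantities attached to $T_t$. This run depends only on $A_\Omega$. OMP follows it until OMP first selects an index outside $\Omega$, and OMP fails exactly when that happens. Thus OMP fails if $|\ip{a_j}{u_t}|>z_t$ for some $t$ and some $j>K$. It succeeds if $|\ip{a_j}{u_t}|<z_t$ for all such $t$ and $j$.

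The large deviations of $\xi_T/\sqrt{d_T}$ are governed by the convex function
\[
\Phi_T(v)=\tfrac12(\|v\|^2-1)-\ln\ip v{\bar x_T},\qquad v\in\RR^T,\ \ip v{\bar x_T}>0 .
\]
Since $-\ln s\ge1-s$, we have
\begin{equation}\label{e:quad}
\Phi_T(v)\ge\tfrac12\|v-\bar x_T\|^2 .
\end{equation}
The first two lemmas connect $\Phi_T$, $F_T$ and $z_T$. They are proved in Appendix~\ref{a:one}.

\begin{lemma}\label{l:var}
We have $F_T(\gamma)=\min_v\{\Phi_T(v)+\gamma\|v\|_\infty^2/2\}$. In particular, $F_T$ is concave and nondecreasing, and $0\le F_T(\gamma)\le\gamma\|\bar x_T\|_\infty^2/2$. For $d>0$,
\begin{equation}\label{e:minimax}
\max_{0\le\gamma\le1}\{dF_T(\gamma)-\gamma\ln N\}=\min_v\big\{d\Phi_T(v)+(d\|v\|_\infty^2/2-\ln N)_+\big\}.
\end{equation}
For $\gamma>0$,
\begin{equation}\label{e:Fphi}
D_T(\gamma)=\max_{w\ne0}\frac{\gamma\ip w{\bar x_T}^2}{\|w\|_1^2+\gamma\|w\|^2},\qquad\text{and hence}\qquad F_T(\gamma)\ge\frac12\ln\Big(1+\frac\gamma{\|\bar x_T\|_1^2}\Big).
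\end{equation}
\end{lemma}

\begin{lemma}\label{l:law}
Fix $T$. Given $A_{\Omega\setminus T}$, the variable $\chi_T$ is chi with $d_T$ degrees of freedom, and $\xi_T-\chi_T\bar x_T$ is an independent standard Gaussian vector in $\bar x_T^\perp$. For $\gamma\ge0$ and $\lambda>0$,
\begin{equation}\label{e:mgf}
\EE e^{-\gamma z_T^2/2}\le e^{-d_TF_T(\gamma)},\qquad
\PP(z_T\le\lambda\sqrt{d_T})\le\exp\Big(-d_T\min_{\|v\|_\infty\le\lambda}\Phi_T(v)\Big).
\end{equation}
\end{lemma}

The next lemma explains why only the sets $J_k$ appear in \eqref{e:E}. It is proved in Appendix~\ref{a:exch}.

\begin{lemma}\label{l:exch}
Let $v$ be in the domain of $\Phi_T$.
\begin{enumerate}
\item[(a)] There are $k\ge\min T$ and $v'\in\RR^{J_k}$ with $\|v'\|_\infty\le\|v\|_\infty$ and $\Phi_{J_k}(v')\le\Phi_T(v)$.
\item[(b)] If $0<\epsilon<1$ and $d_{\min T}\|v\|_\infty^2\le(1-\epsilon)^2L$, then $\Phi_T(v)\ge\epsilon^3/8$.
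\end{enumerate}
\end{lemma}

The sets $T_t$ are random, and a union bound over all $2^K$ subsets is too costly in general. We restrict them by means of the following exact representation, proved in Appendix~\ref{a:bm}.

\begin{lemma}\label{l:bm}
Let $\tau_t=\|r_t\|^{-2}$. On an enlarged probability space there are independent standard Brownian motions $B_1,\dots,B_n$ and random scalars $\theta_t$ such that
\begin{equation}\label{e:bm}
\ip{a_j}{u_t}=\theta_tx_j+B_j(\tau_t)/\sqrt{\tau_t}\qquad\text{whenever $j\in T_t$ or $j>K$.}
\end{equation}
The family $(B_j)_{j>K}$ is independent of $(A_\Omega,B_1,\dots,B_K)$.
\end{lemma}

For the rest of this subsection, assume that $L\ge\ln n$ and that $L$ exceeds a large absolute constant. Note that $d_k\ge L$ for all $k$. By Lemma~\ref{l:law}, $\|\xi_T\|$ is chi with at most $2d_T$ degrees of freedom. By \eqref{e:chi}, we can fix an absolute constant $b\ge1$ such that, for each $T$,
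\begin{equation}\label{e:b}
\sqrt{d_T}/b\le\chi_T\le\|\xi_T\|\le b\sqrt{d_T}
\end{equation}
fails with probability at most $e^{-6d_T}$. Put $c_0=1/(8b^3)$ and $\delta=(\ln L)/L$.

Call $T$ \emph{regular} if $|J_k\setminus T|\le\delta d_k$ for $k=\min T$. In that case $(1-\delta)d_k\le d_T\le d_k$. The \emph{level} of $T$ is the integer $\ell\ge0$ with $2^{-\ell-1}W_1<\|x_T\|^2\le2^{-\ell}W_1$. For each $\ell\ge0$, define
\[
\omega_\ell=\frac{2^{-\ell}W_1}{8b^4},\qquad
Y_\ell=\frac{d_px_p^2}{\omega_\ell}\ \text{ where }W_{p+1}<\omega_\ell\le W_p,\qquad
I_\ell=\Big[\frac{2^\ell}{b^2mW_1},\frac{2^{\ell+1}b^2}{d_KW_1}\Big].
\]
Then $Y_\ell\ge L$. For a path $B$, let
\[
[B]_\ell=\sup_{\tau\in I_\ell}|B(\tau)|/\sqrt\tau,\qquad [B]=\sup_{\ell\ge0}\,[B]_\ell/\sqrt{Y_\ell}.
\]
Call $j\in\Omega$ \emph{quiet} if $[B_j]\le c_0/4$. The last two lemmas are proved in Appendix~\ref{a:reg}.

\begin{lemma}\label{l:count}
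We have $\sum_\ell1/Y_\ell\le4L$. For a standard Brownian motion $B$, $a>0$ and $Y\ge L$,
\begin{align}
\PP([B]_\ell\ge a)&\le6L^2e^{-(1-1/L)a^2/2},\label{e:B1}\\
\PP\big([B]_\ell\ge a\sqrt{Y_\ell}\text{ for some $\ell$ with }Y_\ell\ge Y\big)&\le24L^3Ye^{-a^2Y/4}.\label{e:B2}
\end{align}
At most $L^{\delta d_k}$ regular sets have minimum $k$. If $a\ge2\delta\ln L$ and $d\ge L$, then
\begin{equation}\label{e:union}
\sum_{T\text{ regular},\ d_{\min T}\ge d}e^{-ad_T}\le Le^{-ad/3}.
\end{equation}
\end{lemma}

\begin{lemma}\label{l:reg}
There is an event $\mathcal R$ of probability at least $1-e^{-L}$ on which the following hold for every $t$. Here $\ell$ is the level of $T_t$ and $i=\min T_t$.
\begin{enumerate}
\item[(a)] $T_t$ is regular and satisfies \eqref{e:b}, $\tau_t\in I_\ell$, and $z_t\ge c_0\sqrt{Y_\ell}$.
\item[(b)] $|\ip{a_j}{u_t}-\theta_tx_j|\le[B_j]z_t/c_0$ for all $j\in T_t$.
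\item[(c)] $|\ip{a_j}{u_t}|\le\big(\frac14+\frac{5x_j}{c_0x_i}\big)z_t$ for all quiet $j\in T_t$. In particular, $x_{s_t}\ge c_0x_i/7$ if $s_t$ is quiet.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{t:main}}\label{ss:main}

\begin{IEEEproof}
The upper bound in \eqref{e:EL} follows from $F_k(\gamma)\le\gamma x_k^2/(2W_k)$. For the lower bound, apply Lemma~\ref{l:exch}(b) with $\epsilon=1/2$. For every $k$ and $v$, either $d_k\|v\|_\infty^2>L/4$ or $d_k\Phi_{J_k}(v)\ge d_k/64\ge L/64$. Now use \eqref{e:minimax}.

We turn to \eqref{e:main}. If $L$ is below a given absolute constant, then $n$, $K$ and $\cE$ are bounded. So is $m$, because $L\ge d_K/K$. Then $P_e\ge\PP(|\ip{a_n}{u_0}|>\max_{i\le K}\|a_i\|)\ge c$. Since $L\ge\ln2$, \eqref{e:main} holds for large $C$. We may therefore assume that $L$ is large. Put
\[
\epsilon=L^{-1/5},\qquad d_*=48L/\epsilon^3=48L^{8/5}.
\]

\emph{Upper bound on $P_e$.}
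Suppose that $\mathcal R$ holds and OMP fails. By \eqref{e:bm} and Lemma~\ref{l:reg}(a), there are $j>K$ and a regular set $T$, of level $\ell$ say, with $[B_j]_\ell\ge z_T\ge c_0\sqrt{Y_\ell}$. By \eqref{e:B2} and $N\le e^L$, the levels with $Y_\ell\ge L^2$ contribute probability at most $e^{-L}$.

At most $4L^3$ levels remain. Let $M$ be the maximum of $[B_j]_\ell$ over these levels and all $j>K$, with $M=0$ if no level remains. Then $M$ is independent of $A_\Omega$, and
\begin{equation}\label{e:M}
\PP(M\ge a)\le24L^5Ne^{-(1-1/L)a^2/2},\qquad
P_e\le2e^{-L}+\PP(z_T\le M\text{ for some regular }T).
\end{equation}

Consider first a regular $T$ with $k=\min T$ and $d_k\ge d_*$. Use \eqref{e:mgf} with $\lambda=(1-\epsilon)\sqrt{L/d_k}$, together with Lemma~\ref{l:exch}(b). This gives
\[
\PP\big(z_T\le(1-2\epsilon)\sqrt L\big)\le e^{-\epsilon^3d_T/8}.
\]
By \eqref{e:union}, these probabilities sum to at most $Le^{-2L}$. By \eqref{e:M} and \eqref{e:EL}, all such sets together contribute at most
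\[
Le^{-2L}+\PP\big(M\ge(1-2\epsilon)\sqrt L\big)\le e^{-(L/2-\ln N)_++O(\epsilon L)}\le e^{-\cE+O(\epsilon L)}.
\]

The other regular sets number at most $d_*L^{\delta d_*}=e^{O(\epsilon L)}$. Let $T$ be one of them and let $k=\min T$. For $0\le\gamma\le1$ we have $\min(1,s)\le s^\gamma$, so \eqref{e:M} and \eqref{e:mgf} give
\[
\PP(z_T\le M)\le24L^5N^\gamma e^{-d_TF_T((1-1/L)\gamma)}\le24L^5e^{\delta d_*}N^\gamma e^{-d_kF_T(\gamma)}.
\]
The second step uses concavity, $F_T(\gamma)\le1/2$ and $d_T\ge(1-\delta)d_k$. By \eqref{e:minimax}, Lemma~\ref{l:exch}(a) and the monotonicity of $d_k$, we have $\max_\gamma\{d_kF_T(\gamma)-\gamma\ln N\}\ge\cE$. Hence these sets also contribute at most $e^{-\cE+O(\epsilon L)}$. Since $\cE\le L/2$, the upper bound follows.

\emph{Lower bound on $P_e$.}
Given $A_\Omega$, the $N$ variables $\ip{a_j}{u_t}$, $j>K$, are independent standard normals for each $t$. We have $\PP(|g|>z)\ge ce^{-z^2/2}/(1+z)$ for standard normal $g$, and $1-(1-q)^N\ge\frac12\min(1,Nq)$ for $q\in[0,1]$. Hence, for $0\le z=O(\sqrt L)$,
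\begin{equation}\label{e:reduce}
P_e\ge\PP\big(\min_tz_t\le z\big)\exp\big(-(z^2/2-\ln N)_+-O(\ln L)\big).
\end{equation}
By \eqref{e:minimax}, we can choose $k$ and $v$ such that, with $J=J_k$, $d=d_k$ and $z_*=\sqrt d\|v\|_\infty$,
\begin{equation}\label{e:opt}
\cE=d\Phi_J(v)+(z_*^2/2-\ln N)_+ .
\end{equation}
As $\cE\le L/2$ and $\ln N\le L$, we have $d\Phi_J(v)\le L/2$ and $z_*^2\le3L$.

\emph{Case 1: $d\ge d_*$.}
Here $\Phi_J(v)<\epsilon^3/8$, so Lemma~\ref{l:exch}(b) gives $z_*^2\ge(1-\epsilon)^2L$. Thus $\cE\ge(L/2-\ln N)_+-\epsilon L$. By \eqref{e:reduce}, it suffices to show that $\min_tz_t\le(1+O(\epsilon))\sqrt L$ with probability at least $1/2$.

Choose $p$ with $L=d_px_p^2/W_p$, and let $G=\{j\in J_p:[B_j]\le\epsilon\}$. By \eqref{e:B2}, each $j\in J_p$ lies outside $G$ with probability at most $24L^4e^{-\epsilon^2L/4}$. Markov's inequality then gives $\|x_G\|^2\ge(1-\epsilon)W_p$ with probability $1-o(1)$ as $L\to\infty$.

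For fixed $T$, the process $\beta_T=\sum_{j\in T}x_jB_j/\|x_T\|$ is a standard Brownian motion. By \eqref{e:chi}, \eqref{e:B1} and \eqref{e:union}, with probability at least $1-7L^3e^{-\epsilon^2L/12}$, every regular $T$ satisfies
\[
\chi_T\le(1+\epsilon)\sqrt{d_T}\quad\text{and}\quad[\beta_T]_\ell\le\epsilon\sqrt{d_T},
\]
where $\ell$ is its level. Assume these events and $\mathcal R$.

Let $t$ be the first time that $s_t\in G$, and write $T=T_t$ and $i=\min T$. Then $T\supseteq G$. Taking the inner product of \eqref{e:bm} with $\bar x_T$ gives $|\theta_t|\|x_T\|\le(1+2\epsilon)\sqrt{d_T}$. Since $s_t$ is quiet, $x_p\ge x_{s_t}\ge c_0x_i/7$. If $i<p$, this yields
\[
d_i-d_p=p-i\le\frac{W_i}{x_p^2}\le\frac{49d_i}{c_0^2L}.
\]
So $d_T\le d_i\le(1+\epsilon)d_p$, and this also holds if $i\ge p$. Lemma~\ref{l:reg}(b) with $j=s_t$ now gives
\[
(1-\epsilon/c_0)z_t\le|\theta_t|x_p\le(1+O(\epsilon))\sqrt{d_px_p^2/W_p}=(1+O(\epsilon))\sqrt L .
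\]

\emph{Case 2: $d<d_*$.}
We first force $z_J$ to be small, and then transfer this to the oracle run.

\emph{Step 1: a rare event.}
Write $v=\kappa\bar x_J+v^\perp$ with $v^\perp\perp\bar x_J$. Since $\Phi_J(v)\le1/2$, we have $1/e\le\kappa\le2$. Let $g=\xi_J-\chi_J\bar x_J$ and
\[
\mathcal H=\big\{\kappa-1/d\le\chi_J/\sqrt d\le\kappa,\quad\|g-\sqrt d\,v^\perp\|_\infty\le\ln L\big\}.
\]
On $\mathcal H$ we have $z_J\le z_*+2\ln L$ and $\chi_J\le2\sqrt d$.

By Stirling's formula, the density of $\chi_J$ at $s\sqrt d$ is at least $cs^{d-1}e^{-d(s^2-1)/2}$. Shifting a symmetric set by a vector $w$ multiplies its standard Gaussian measure by at least $e^{-\|w\|^2/2}$. Also $\PP(\|g\|_\infty\le\ln L)=1-o(1)$, because $|J|<d_*$. So Lemma~\ref{l:law} gives
\begin{equation}\label{e:H}
\PP(\mathcal H)\ge\exp\big(-d\Phi_J(v)-O(\ln L)\big).
\end{equation}

\emph{Step 2: a typical event.}
Let $h=\lceil\epsilon L\rceil$, $\Pi=P_{\Omega\setminus J}$ and $\Pi_1=\Pi-P_{\{i\in\Omega:\,i<k-h\}}$. Then $\Pi_1$ is a projector of rank at most $h$, independent of $A_J$. Let $\mathcal G$ be the event that $\mathcal R$ holds, that $\chi_J\le2\sqrt d$ and $z_J\le7\sqrt L$, and that every $j\in J$ is quiet and has $\|\Pi_1a_j\|^2\le4h$.

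By \eqref{e:quad}, $\sqrt d\|\bar x_J\|_\infty\le z_*+\sqrt L\le3\sqrt L$. The bound on $z_J$ thus follows from $\chi_J\le2\sqrt d$ and $\|g\|_\infty\le\ln L$. By \eqref{e:chi}, \eqref{e:B2} and $|J|<d_*$, we get $\PP(\mathcal G)\ge1/2$.

\emph{Step 3: resampling.}
Let $\tilde A$ be a copy of $A$ independent of everything so far. Form $A'$ from $A$ by replacing $A_J$ with $\Pi A_J+(I-\Pi)\tilde A_J$. Then $A'$ has the law of $A$. Primes refer to $A'$ and $y'=A'x$. The vector $\xi'_J$ is a function of $(I-\Pi)\tilde A_J$, and by Lemma~\ref{l:law} its conditional law does not depend on $\Pi$. So $\mathcal H'$ is independent of $\mathcal G$. We work on $\mathcal G\cap\mathcal H'$.

Since $\Pi y'=\Pi y$, every $T\supseteq J$ has $r_T=\Pi r_T+r_J$ and $r'_T=\Pi r_T+r'_J$. For $j<k$ this gives $\ip{a'_j}{r'_T}=\ip{a_j}{r_T}$. For $j\in J$ it gives
\begin{equation}\label{e:pert}
|\ip{a'_j}{r'_T}-\ip{a_j}{r_T}|=|\ip{a'_j}{r'_J}-\ip{a_j}{r_J}|\le C\sqrt{LdW_k}.
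\end{equation}

We claim that, as long as $\min T_t<k-h$, the two oracle runs select the same index, and that this index is outside $J$. Suppose that $T=T_t=T'_t\supseteq J$ and $i=\min T<k-h$. Then
\[
x_i^2\ge\frac{LW_i}{d_i}\ge\frac{L(k-i)}{d+k-i}\,x_k^2\ge\frac{Lh}{d_*+h}\,x_k^2\ge cL^{1/5}x_k^2 .
\]
By Lemma~\ref{l:reg}(c), $|\ip{a_j}{r_T}|\le z_t\|r_T\|/2$ for all $j\in J$. Regularity gives $|T\setminus J|\ge(1-\delta)(k-i)-\delta d\ge h/2$. Hence
\[
\|x_T\|^2\ge hx_k^2/2\ge hLW_k/(2d)\ge cL^{1/5}W_k .
\]
By Lemma~\ref{l:reg}(a) and $d_T\ge d$, it follows that $z_t\|r_T\|\ge cL^{1/10}\sqrt{LdW_k}$. By \eqref{e:pert}, $|\ip{a'_j}{r'_T}|<z_t\|r_T\|$ for all $j\in J$. The inner products for $j<k$ are unchanged, so the claim follows by induction.

Consequently, when the primed run first selects an index $j\in J$, its remaining set $T$ contains $J$ and has $\min T\ge k-h$. For such a set, $r'_T=\Pi_1r'_T+r'_J$ is an orthogonal decomposition. Since $\Pi_1a'_j=\Pi_1a_j$,
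\[
|\ip{a'_j}{r'_T}|\le2\sqrt h\,\|\Pi_1r'_T\|+z'_J\|r'_J\|\le\sqrt{4h+(z'_J)^2}\,\|r'_T\| .
\]
Thus $\min_t(z'_t)^2\le z_*^2+O(\epsilon L)$ with probability at least $\PP(\mathcal H)/2$. Combining \eqref{e:reduce}, \eqref{e:opt} and \eqref{e:H} gives $P_e\ge e^{-\cE-O(\epsilon L)}$.
\end{IEEEproof}

\subsection{Proofs of Theorems \ref{t:explicit} and \ref{t:meas}}\label{ss:other}

\begin{IEEEproof}[Proof of Theorem \ref{t:explicit}]
Conditioning on $A_\Omega$ gives $P_e\le\sum_t\EE X_t$, where $X_t=\min(1,Ne^{-z_t^2/2})$. We have $\EE X_t\le(\EE X_t^\gamma)^{\min(1,1/\gamma)}$. This follows from $X_t\le1$ when $\gamma\le1$, and from Jensen's inequality when $\gamma>1$. Moreover,
\[
\EE X_t^\gamma\le N^\gamma\sum_{|T|=K-t}\EE e^{-\gamma z_T^2/2}.
\]
Now \eqref{e:mgf} and \eqref{e:Fphi} give the first inequality.

For the second, take $\gamma=2t+1$ in the term $j=K-t$, and use $\phi(j)\le j$. The number $\gamma^{-1}\ln(1+\gamma/j)$ is the mean of $1/s$ over $[K-t,K+t+1]$. By convexity it is at least the mean over $[K,K+1]$, which is $\ln(1+1/K)$. Also $(1+1/K)^{t/2}\le\sqrt e$, and $\binom Kt^{1/\gamma}\le\sqrt{eK/t}$ for $t\ge1$. The sum is therefore at most $N(1+1/K)^{-m/2}$ times
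\[
1+e\sqrt K\sum_{t=1}^{K-1}t^{-1/2}\le2eK<6K .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:meas}]
For $s>0$, we have $\cE\ge s$ if and only if $m\ge\mu(s)$. In that case Remark~\ref{r:main} gives $|\ln P_e+\cE|\le C(\cE+\ln n)^{4/5}$. Put $\Lambda=\ln(n/\zeta)\ge\ln2$.

If $m\ge\mu(\ln(1/\zeta)+\Delta)$, then $\cE=\ln(1/\zeta)+q$ with $q\ge\Delta$. For large $C_1$ we have $C(\Lambda+q)^{4/5}\le q$, so $P_e\le\zeta$.

Now let $s=\ln(1/\zeta)-\Delta>0$ and $m=\lceil\mu(s)\rceil$. Since $F_k\le1/2$ on $[0,1]$, we have $s\le\cE\le s+1/2$. For large $C_1$ this gives $-\ln P_e\le s+1/2+C(\Lambda+1/2)^{4/5}<\ln(1/\zeta)$. Hence $m_*(\zeta)>m$.
\end{IEEEproof}

\subsection{Proofs of the corollaries}\label{ss:cor}

\begin{IEEEproof}[Proof of Corollary \ref{c:flat}]
Let $j=|J_k|$. By \eqref{e:Fphi}, $F_k(\gamma)\ge\frac12\ln(1+\gamma/j)$, and \eqref{e:D} gives equality for flat signals. The function $j\mapsto(m-K+j)\ln(1+\gamma/j)$ has nonpositive derivative when $m-K\ge\gamma$. So $\cE\ge\max_{0\le\gamma\le1}\{\frac m2\ln(1+\gamma/K)-\gamma\ln N\}=\cE_{\rm flat}$. For flat signals equality holds and $L=m/K$. Apply Theorem~\ref{t:main}.
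\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{c:decay}]
We have $(1-\alpha^{-2})d_K\le L\le d_K$, so Theorem~\ref{t:main} applies. Since $W_{k+p}\le\alpha^{-2p}W_k$, the partial sums of the squared entries of $\bar x_{J_k}$, padded with zeros, dominate those of $((1-\alpha^{-2})\alpha^{-2i})_{i\ge0}$. For nonincreasing sequences, such domination passes to the sums of any nondecreasing convex function of the terms \cite{MOA}. Applying this to $q\mapsto(\sqrt q-\lambda)_+^2$ gives $F_k\ge F^{(\alpha)}$. Hence $\cE\ge\cE_\alpha$.

For the geometric signal, $K\to\infty$ forces $m-K\to\infty$. Choose $k$ with $|J_k|\to\infty$ and $|J_k|=o(m-K)$. Then $F_k\to F^{(\alpha)}$ uniformly on $[0,1]$ and $d_k\sim m-K$. So $\cE\le\cE_\alpha+o(m-K)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{c:gauss}]
We have $\max_kW_k/x_k^2=\sup_{s>0}\sum_i(x_i/s)^2\mathbf 1\{x_i\le s\}$. Each function $u\mapsto(u/s)^2\mathbf 1\{u\le s\}$ has total variation $2$ on $[0,\infty)$. By the Glivenko--Cantelli theorem, the supremum divided by $K$ tends to $c_G$ in probability. Since $m/K\to\infty$, we get $L=(1+o(1))m/(c_GK)$, which exceeds $\ln n$ with probability tending to one.

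For fixed $\epsilon\in(0,1)$, Lemma~\ref{l:exch}(b) and \eqref{e:minimax} give
\[
\cE\ge\min\big\{d_K\epsilon^3/8,\ ((1-\epsilon)^2L/2-\ln N)_+\big\}.
\]
As $d_K/L\to\infty$, this and \eqref{e:EL} show that $\cE=(L/2-\ln N)_++o(L)$. Apply Theorem~\ref{t:main}.
\end{IEEEproof}

\section{Numerical comparison}\label{s:num}

The table lists the decay rate $\lim_{m\to\infty}-m^{-1}\ln P_e$ at fixed $n$, next to the rate guaranteed by \eqref{e:WZY} with the functions $\phi$ of \cite{WZY}. The entries are rounded values of the formulas above, not simulation results. In the last three rows, $K$ is then taken large.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
Signal & Rate from \eqref{e:WZY} & Exact rate\\\hline
$K=1$ & $0.125$ & $0.347$\\
Flat, $K=15$ & $0.021$ & $0.032$\\
$x_i=1.2^{-i}$ & $0.027$ & $0.097$\\
$x_i=2^{-i}$ & $0.067$ & $0.235$\\
Gaussian & $0.53/K$ & $2.34/K$\\\hline
\end{tabular}
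\end{center}

A better choice of $\phi$ cannot close the gap in the last row. Gaussian signals have $\|x\|_1^2/\|x\|^2\sim2K/\pi$, so no admissible $\phi$ raises the rate from \eqref{e:WZY} above $(\pi/4+o(1))/K$.

\section{Conclusion and Future work}\label{s:con}

We determined the error exponent of OMP with Gaussian measurements as an explicit function of the signal, with an error term that is uniform in all parameters. This gave two-sided bounds on the number of measurements needed for a target recovery probability.

Several questions remain. We do not claim that the power $4/5$ is optimal, and \eqref{e:main} does not give the order of $\ln P_e$ when $\cE=O(L^{4/5})$. The exponent under noise is also left open here, because Lemma~\ref{l:exch}(b) uses the fact that all of the residual energy belongs to entries that can be selected.

\appendices

\section{Proofs of Lemmas \ref{l:var} and \ref{l:law}}\label{a:one}

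\begin{IEEEproof}[Proof of Lemma \ref{l:var}]
Write $\bar x=\bar x_T$ and $Q(v)=\|v\|^2+\gamma\|v\|_\infty^2$. The minimum of $\Phi_T+\gamma\|\cdot\|_\infty^2/2$ over the positive multiples of $v$ is $-\frac12\ln(\ip v{\bar x}^2/Q(v))$. Optimizing over the scale once more,
\[
\max_{v\neq0}\frac{\ip v{\bar x}^2}{Q(v)}=\max_v\{2\ip v{\bar x}-Q(v)\}=1-\min_v\{\|\bar x-v\|^2+\gamma\|v\|_\infty^2\}=1-D_T(\gamma).
\]
This proves the first formula. The choice $v=\bar x$ gives the upper bound on $F_T$.

The function $d\Phi_T(v)+\gamma(d\|v\|_\infty^2/2-\ln N)$ is continuous, convex in $v$, and affine in $\gamma$ on the compact interval $[0,1]$. The minimax theorem \cite{Sion} therefore gives \eqref{e:minimax}. The minima are attained because $\Phi_T$ has compact sublevel sets.

For any $v$ and $w$,
\[
\ip w{\bar x}^2\le\big(\|w\|\|\bar x-v\|+\|w\|_1\|v\|_\infty\big)^2\le\big(\|w\|^2+\|w\|_1^2/\gamma\big)\big(\|\bar x-v\|^2+\gamma\|v\|_\infty^2\big).
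\]
So the ratio in \eqref{e:Fphi} is at most $D_T(\gamma)$. Take $w_i=(\bar x_i-\lambda)_+$, where $\lambda>0$ solves $\gamma\lambda=\|w\|_1$. The ratio then equals $\|w\|^2+\gamma\lambda^2\ge D_T(\gamma)$. This proves the identity in \eqref{e:Fphi}, and the choice $w=\bar x$ gives the inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l:law}]
Condition on $A_{\Omega\setminus T}$. In an orthonormal basis of the range of $I-P_{\Omega\setminus T}$, the projection of $A_T$ is a standard Gaussian $d_T\times|T|$ matrix $G$. We have $\chi_T=\|G\bar x_T\|$ and $\xi_T=G^\top G\bar x_T/\chi_T$. The stated law follows because $G\bar x_T$ is independent of $G(I-\bar x_T\bar x_T^\top)$.

Let $\gamma>0$, and let $w$ attain the maximum in \eqref{e:Fphi} with $\|w\|_1=1$. Put $p=\ip w{\bar x_T}$ and $q^2=\|w\|^2-p^2$. Then $z_T\ge|\ip w{\xi_T}|$, and $\ip w{\xi_T}$ has the law of $p\chi_T+qg$ with $g$ an independent standard normal. Integrating first over $g$ and then over $\chi_T$,
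\[
\EE e^{-\gamma z_T^2/2}\le\EE\exp\Big(-\frac{\gamma p^2\chi_T^2}{2(1+\gamma q^2)}\Big)=\Big(1-\frac{\gamma p^2}{1+\gamma\|w\|^2}\Big)^{d_T/2}=e^{-d_TF_T(\gamma)}.
\]
By Markov's inequality, $\PP(z_T\le\lambda\sqrt{d_T})\le\exp(-d_T\sup_{\gamma\ge0}\{F_T(\gamma)-\gamma\lambda^2/2\})$. By Lemma~\ref{l:var}, the supremum is the Lagrange dual of minimizing $\Phi_T$ subject to $\|v\|_\infty^2\le\lambda^2$. This convex problem is strictly feasible, so there is no duality gap.
\end{IEEEproof}

\section{Proof of Lemma \ref{l:exch}}\label{a:exch}

\begin{IEEEproof}
(a) Let $i=\min T$, $\kappa=\ip v{\bar x_T}\in(0,\|v\|]$ and $\lambda=\|v\|_\infty$. If $T=J_i$, we are done. Otherwise pick $j\in J_i\setminus T$.

If $\kappa x_j\le\lambda\|x_T\|$, let $T'=T\cup\{j\}$ and $v'=(\|x_T\|v,\ \kappa x_j)/\|x_{T'}\|$. Then $\|v'\|\le\|v\|$, $\|v'\|_\infty\le\lambda$ and $\ip{v'}{\bar x_{T'}}=\kappa$.

If $\kappa x_j>\lambda\|x_T\|$, let $T'=(T\setminus\{i\})\cup\{j\}$, and obtain $v'$ by moving the entry $v_i$ to position $j$. Both norms are unchanged, and
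\[
\ip{v'}{x_{T'}}\ge\kappa\|x_T\|-\lambda(x_i-x_j)\ge\kappa\Big(\|x_T\|-\frac{x_i^2-x_j^2}{2\|x_T\|}\Big)\ge\kappa\|x_{T'}\| .
\]

In both cases $\Phi_{T'}(v')\le\Phi_T(v)$ and $\min T'\ge\min T$, and the sum of the indices in the set increases. Repeating the step must therefore end at some $J_k$.

(b) By (a) and the monotonicity of $d_k$, we may assume that $T=J_k$. Let $p$ be the largest index with $W_p\ge(1-\epsilon)W_k$. For $k\le i\le p$,
\[
\frac{x_i^2}{W_k}\ge\frac{x_p^2}{W_k}\ge\frac{LW_p}{d_pW_k}\ge\frac{(1-\epsilon)L}{d_k}.
\]
So $|v_i|\le\sqrt{1-\epsilon}\,x_i/\sqrt{W_k}\le(1-\epsilon/2)x_i/\sqrt{W_k}$ for these $i$. By \eqref{e:quad},
\[
\Phi_T(v)\ge\frac{\epsilon^2}8\cdot\frac{W_k-W_{p+1}}{W_k}\ge\frac{\epsilon^3}8 .
\]
\end{IEEEproof}

\section{Proof of Lemma \ref{l:bm}}\label{a:bm}

\begin{IEEEproof}
Put $w_t=\tau_tr_t$, $w_{-1}=0$ and $\tau_{-1}=0$. Almost surely $\sum_{j\in T_t}x_j\ip{a_j}{r_t}=\|r_t\|^2>0$. So the selected column is not orthogonal to $r_t$, and $\tau_t$ is strictly increasing. For $t\le t'$ we have $\ip{r_t}{r_{t'}}=\|r_{t'}\|^2$, that is, $\ip{w_t}{w_{t'}}=\tau_t$. Hence the vectors
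\[
e_t=(w_t-w_{t-1})/\sqrt{\tau_t-\tau_{t-1}}
\]
are orthonormal.

Expose $A_\Omega$ in the order
\[
y,\quad A_{T_0}^\top e_0,\quad a_{s_0},\quad A_{T_1}^\top e_1,\quad a_{s_1},\ \dots
\]
The quantities $e_t$ and $\tau_t$ are functions of $y,a_{s_0},\dots,a_{s_{t-1}}$. The index $s_t$ is determined by $A_{T_t}^\top w_t$, which is known once $A_{T_t}^\top e_t$ is exposed. So each item is a linear function of $A_\Omega$ whose coefficients are determined by the earlier items. By induction, given any initial segment, the component of $A_\Omega$ orthogonal to the exposed functionals is standard Gaussian.

Just before $A_{T_t}^\top e_t$ is exposed, the exposed functionals are spanned by the columns outside $T_t$, by $A_{T_t}x_{T_t}$, and by $A_{T_t}^\top e_l$ for $l<t$. For $q\perp x_{T_t}$, the functional $e_t^\top A_{T_t}q$ is orthogonal to all of them. Hence the projection of $A_{T_t}^\top e_t$ onto $x_{T_t}^\perp$ is conditionally standard Gaussian. Complete it with fresh standard normals, in the direction $\bar x_{T_t}$ and in the coordinates $\Omega\setminus T_t$. The result is a standard Gaussian vector $g_t\in\RR^K$ that is independent of the past, including $\tau_t$, and
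\begin{equation}\label{e:incr}
A_{T_t}^\top e_t-(g_t)_{T_t}\in\RR\,x_{T_t}.
\end{equation}

Define $B=(B_1,\dots,B_K)$ by $B(0)=0$ and $B(\tau_t)-B(\tau_{t-1})=\sqrt{\tau_t-\tau_{t-1}}\,g_t$. Interpolate with fresh Brownian bridges, and continue after $\tau_{K-1}$ with a fresh Brownian motion. Given the past, each piece is a Brownian path whose duration is already known. So $B$ is a standard Brownian motion in $\RR^K$. Since the sets $T_t$ are nested, summing \eqref{e:incr} with weights $\sqrt{\tau_l-\tau_{l-1}}$ over $l\le t$ gives
\[
A_{T_t}^\top w_t-B_{T_t}(\tau_t)\in\RR\,x_{T_t}.
\]
As $u_t=w_t/\sqrt{\tau_t}$, this is \eqref{e:bm} for $j\in T_t$.

Given $(A_\Omega,B)$, the variables $\ip{a_j}{e_t}$ with $j>K$ are independent standard normals. The same interpolation turns them into independent standard Brownian motions with $B_j(\tau_t)=\ip{a_j}{w_t}$. Their conditional law does not depend on $(A_\Omega,B)$.
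\end{IEEEproof}

\section{Proofs of Lemmas \ref{l:count} and \ref{l:reg}}\label{a:reg}

\begin{IEEEproof}[Proof of Lemma \ref{l:count}]
Let $f(\omega)=d_px_p^2$ for $W_{p+1}<\omega\le W_p$. This function is nondecreasing, so $1/Y_\ell\le2\int_{\omega_\ell/2}^{\omega_\ell}d\omega/f(\omega)$. Summing over $\ell$ gives
\[
\sum_\ell\frac1{Y_\ell}\le2\int_0^{W_1}\frac{d\omega}{f(\omega)}=2\sum_{p=1}^K\frac1{d_p}\le2(1+\ln K)\le4L .
\]

The endpoints of $I_\ell$ have ratio $2b^4m/d_K\le2b^4K\le e^{2L}$. So $I_\ell$ is covered by at most $3L^2$ intervals $[s,e^{1/L}s]$. Applying $\PP(\sup_{\tau\le s'}|B(\tau)|\ge u)\le2e^{-u^2/(2s')}$ on each of them gives \eqref{e:B1}.

The bound \eqref{e:B2} is trivial if $a^2Y<4$. Otherwise $s\mapsto se^{-a^2s/4}$ decreases on $[Y,\infty)$. Hence
\[
\sum_{Y_\ell\ge Y}e^{-a^2Y_\ell/4}\le Ye^{-a^2Y/4}\sum_\ell\frac1{Y_\ell}\le4LYe^{-a^2Y/4},
\]
and \eqref{e:B2} follows from \eqref{e:B1}.

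Since $|J_k|\le d_k$, at most $(e/\delta)^{\delta d_k}\le L^{\delta d_k}$ regular sets have minimum $k$. Their contribution to \eqref{e:union} is at most $e^{ad_k/2-a(1-\delta)d_k}\le e^{-ad_k/3}$. The $d_k$ are distinct integers, so the total is at most $(1+3/a)e^{-ad/3}\le Le^{-ad/3}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l:reg}]
Let $\mathcal R$ be the intersection of three events:
\begin{enumerate}
\item[(i)] every regular set satisfies \eqref{e:b};
\item[(ii)] $[B_j]\le4$ for all $j\in\Omega$;
\item[(iii)] for every $k$, fewer than $\delta d_k/2$ indices of $J_k$ fail to be quiet.
\end{enumerate}
By \eqref{e:union}, (i) fails with probability at most $Le^{-2L}$. By \eqref{e:B2} and $K\le e^L$, (ii) fails with probability at most $24L^4e^{-3L}$. Indices fail to be quiet independently, each with probability $\pi_0\le24L^4e^{-c_0^2L/64}$. With $q=\lceil\delta d_k/2\rceil$, condition (iii) therefore fails at $k$ with probability at most
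\[
(ed_k\pi_0/q)^q\le e^{-cL\delta d_k}\le e^{-2d_k}.
\]
Summing these bounds gives $\PP(\mathcal R)\ge1-e^{-L}$. Assume $\mathcal R$ from now on.

We first show that (a)--(c) hold at any time $t$ at which $T=T_t$ is regular. The inclusion $\tau_t\in I_\ell$ follows from $\tau_t=(\chi_T\|x_T\|)^{-2}$, \eqref{e:b} and $d_K\le d_T\le m$.

Let $p$ be the index in the definition of $Y_\ell$. Then $W_{p+1}<\omega_\ell<\|x_T\|^2/(4b^4)$. In particular $\min T\le p$, so $d_T\ge d_p/2$. Splitting $\ip{\xi_T}{x_T}$ into the indices up to $p$ and those after $p$ gives
\[
\frac{\sqrt{d_T}\|x_T\|}b\le\ip{\xi_T}{x_T}\le z_t\frac{\|x_T\|^2}{x_p}+b\sqrt{d_T}\,\frac{\|x_T\|}{2b^2}.
\]
Since $\|x_T\|^2\le8b^4\omega_\ell$, we obtain
\[
z_t^2\ge\frac{d_Tx_p^2}{4b^2\|x_T\|^2}\ge\frac{Y_\ell}{64b^6}=c_0^2Y_\ell .
\]
This proves (a). Part (b) follows from (a) and \eqref{e:bm}. Using (b) with $j=i$, together with (ii), gives $|\theta_t|x_i\le(1+4/c_0)z_t\le5z_t/c_0$. A second use of (b) gives (c).

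It remains to prove regularity, which we do by induction. The set $T_0=\Omega$ is regular. Suppose that $T_0,\dots,T_t$ are regular and $t+1<K$, and let $k=\min T_{t+1}$. Each $j\in J_k\setminus T_{t+1}$ was selected while $k$ was still available. By (c), either $j$ is not quiet or $x_j\ge c_0x_k/7$. By (iii), fewer than $\delta d_k/2$ indices are of the first kind. The number of the second kind is at most
\[
\frac{49W_k}{c_0^2x_k^2}\le\frac{49d_k}{c_0^2L}\le\frac{\delta d_k}2 .
\]
So $T_{t+1}$ is regular.
\end{IEEEproof}

\end{document}
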